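# A SHORT PROOF OF VAN RYZIN'S THEOREMS ON STRONG CONSISTENCY OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Suppose that $X_1,X_2,\dots$ are pairwise independent random vectors in $R^m$, each distributed as a vector $X$ with Lebesgue density $f$. The kernel estimate of $f$ is

$$
f_n(x)=n^{-1}\sum_{j=1}^n K_n(x-X_j),\qquad K_n(u)=h_n^{-m}K(u/h_n). \tag{1}
$$

We assume throughout that

$$
K \text{ is a bounded Borel probability density on } R^m, \tag{2}
$$

$$
|u|^mK(u)\to0\quad\text{as } |u|\to\infty, \tag{3}
$$

$$
h_n>0,\qquad h_n\to0,\qquad nh_n^m\to\infty,\qquad c_n:=h_n/h_{n+1}\to1. \tag{4}
$$

For independent observations, Parzen [11] and Cacoullos [1] proved that $f_n(x)\to f(x)$ in probability at continuity points of $f$. Van Ryzin [14] obtained convergence with probability one by adding conditions on the dilates of $K$ and two summability conditions on $\{h_n\}$. His proof derives a lemma from the martingale convergence theorem and applies it to a conditional expansion of the squared error. That lemma is now a special case of the theorem of Robbins and Siegmund [12].

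Theorem 1 below contains this result. Its proof needs only the variance of a sum, the Schwarz inequality and the fact that a monotone sequence has a limit. There are no martingales, conditional expectations, maximal or exponential inequalities, or blocks of indices. One of Van Ryzin's hypotheses on $K$ is not needed, and pairwise independence suffices. The same argument gives his other two results, again under his conditions on $K$ and $\{h_n\}$: uniform strong consistency for uniformly continuous $f$ (Theorem 2), and strong consistency of the sample mode when such an $f$ has a unique mode (Theorem 3).

The usual short route to pointwise strong consistency is to sum an exponential tail bound over $n$; see Devroye and Wagner [4], and [16] for a survey of consistency proofs. It applies when, for example, $nh_n^m/\log n\to\infty$. Under regularity conditions, Deheuvels [3] replaced $\log n$ by $\log\log n$. Neither rate follows from the hypotheses of Theorem 1, and under those hypotheses the tail probabilities need not be summable (Remark (2) of Section 2).

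The ideas combined here have earlier sources. Etemadi [6] used nonnegativity of the summands to avoid maximal inequalities and full independence in the strong law, and Walk [15] proved such laws by elementary Tauberian arguments. Our lemma is a one-sided variant, allowing a random error term, of the criterion of Davenport, Erdős and LeVeque [2] and Lyons [8]. A deterministic relative is Lemma A.5 of Mairal [9]. The device of differentiating a power-like function of the quantity that should tend to zero comes from work on Barbălat's lemma; see Tao [13] and Farkas and Wegner [7, Lemma 6].

## 2. Strong consistency at a point

For a random variable $Y$ write $\|Y\|=(E|Y|^2)^{1/2}$. For a function on $R^m$, $\|\cdot\|_p$ is the Lebesgue $L^p$ norm. The following lemma assumes no independence and restricts only the downward steps of a sequence.

**LEMMA.** *Let $Z_n$ and $R_n\ge0$ be real square integrable random variables, and let $s_n,d_n$ be nonnegative numbers. Suppose that*

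(i) $Z_n\le Z_{n+1}+R_n+d_n$,

(ii) $\|Z_n\|+\|Z_{n+1}\|=O(s_n)$ *and* $\|R_n\|=O(s_nd_n)$,

(iii) $s_n\to0$ *and* $\sum_n s_n^2d_n<\infty$.

*Then $Z_n\to0$ with probability one.*

**PROOF.** The function $\psi(z)=z-\arctan z$ is strictly increasing, $\psi(0)=0$, and

$$
0\le\psi'(z)=\frac{z^2}{1+z^2}\le\min\{|z|,z^2\}.
$$

Put $M_n=|Z_n|+|Z_{n+1}|$. By the mean value theorem and (i),

$$
\psi(Z_n)-\psi(Z_{n+1})\le\min\{M_n,M_n^2\}\,(R_n+d_n)\le M_nR_n+M_n^2d_n=:V_n .
$$

Thus $\psi(Z_n)+\sum_{i<n}V_i$ is nondecreasing in $n$. The Schwarz inequality and (ii) give $EV_n=O(s_n^2d_n)$, so $\sum V_n<\infty$ a.s. by (iii). Hence $\psi(Z_n)$ has a.s. a limit in $(-\infty,\infty]$. Since $\|Z_n\|\to0$, we have $\psi(Z_n)\to0$ in probability, so this limit is $0$ a.s. Therefore $Z_n\to0$ a.s. ∎

For a bounded real or complex Borel function $G$, let

$$
S_n(G)=\sum_{j=1}^n\{G(X_j)-EG(X)\}.
$$

Pairwise independence gives

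$$
\|S_n(G)\|^2\le nE|G(X)|^2, \tag{5}
$$

and it is used nowhere else. If $G_n$ and $G_{n+1}$ are nonnegative, then

$$
\begin{aligned}
S_n(G_n)-S_{n+1}(G_{n+1})&=S_n(G_n-G_{n+1})-G_{n+1}(X_{n+1})+EG_{n+1}(X)\\
&\le|S_n(G_n-G_{n+1})|+EG_{n+1}(X).
\end{aligned} \tag{6}
$$

The term containing the new observation is discarded because of its sign. This is why a one-sided lemma is useful.

**THEOREM 1.** *Let the $X_j$ be pairwise independent with density $f$, and assume* (2)–(4). *Suppose that for some $\alpha>0$, with $\beta=\min\{\alpha/2,1\}$,*

$$
\int\{K(cu)-K(u)\}^2\,du=O(|c-1|^\alpha)\quad\text{as } c\to1, \tag{7}
$$

$$
\sum_{n=1}^\infty\frac1{n^2h_n^m}<\infty,\qquad
\sum_{n=1}^\infty\frac1{nh_n^{m-\beta}}\left|\frac1{h_{n+1}}-\frac1{h_n}\right|^\beta<\infty. \tag{8}
$$

*Then at each continuity point $x$ of $f$, $f_n(x)\to f(x)$ with probability one.*

**PROOF.** Choose $\delta>0$ and $B\ge1$ so that $f\le B$ on the ball $A=\{y:|x-y|\le\delta\}$, and let

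$$
G_n(y)=n^{-1}K_n(x-y)1_A(y).
$$

The observations outside $A$ are negligible, since by (3)

$$
0\le f_n(x)-\sum_{j=1}^nG_n(X_j)\le\delta^{-m}\sup_{|u|>\delta/h_n}|u|^mK(u)\to0. \tag{9}
$$

Moreover,

$$
nEG_n(X)=\int_{|u|\le\delta/h_n}K(u)f(x-h_nu)\,du
$$

is at most $B$ and tends to $f(x)$ by dominated convergence. It remains to show that $S_n(G_n)\to0$ a.s. We apply the lemma with

$$
Z_n=S_n(G_n),\quad R_n=|S_n(G_n-G_{n+1})|,\quad s_n^2=\frac1{nh_n^m},\quad d_n=\frac Bn+|c_n-1|^\beta .
$$

Condition (i) follows from (6). Since $|c_n-1|=h_n|h_{n+1}^{-1}-h_n^{-1}|$, condition (iii) follows from (4) and (8).

For (ii), put

$$
\rho_n=\frac{s_{n+1}^2}{s_n^2}=\frac{n}{n+1}\,c_n^m=1+O(d_n).
$$

In particular $\rho_n\to1$. By (5), the bound $f\le B$ on $A$, and the substitution $y=x-h_nu$,

$$
\|Z_n\|^2\le Bs_n^2\int K(u)^2\,du,\qquad
\|R_n\|^2\le Bs_n^2\int\{K(u)-\rho_nK(c_nu)\}^2\,du .
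$$

The first integral is finite by (2). By the triangle inequality and (7), the square root of the second is at most

$$
|1-\rho_n|\,\|K\|_2+\rho_n\|K-K(c_n\,\cdot)\|_2=O(d_n).
$$

As $s_{n+1}\sim s_n$, condition (ii) holds. ∎

**REMARKS.** (1) The hypotheses above are conditions (2)–(6) and (8)–(10) of [14]. Condition (7) of [14], a local Lipschitz condition on $c\mapsto\sup_{|u|\ge a}|u|^m\{K(cu)-K(u)\}^2$, is made unnecessary by (9).

(2) Theorem 1 cannot be proved by summing $P\{|f_n(x)-f(x)|>\epsilon\}$ over all $n$. To see this, take integers $n_i\ge\exp\exp(4^i)$ and define $h_n$ by

$$
\frac1{nh_n^m}=\sum_{i=1}^\infty2^{-i}\min\left\{\frac n{n_i},\frac{n_i}n\right\}.
$$

The right side tends to $0$ by dominated convergence. Also $h_n^{-m}=\sum_i2^{-i}\min\{n^2/n_i,n_i\}$ increases to infinity, and $1\le c_n^m\le(1+1/n)^2$. Thus (4) holds and $c_n-1=O(1/n)$. Since $\sum_n n^{-1}\min\{n/n_i,n_i/n\}\le2$ for each $i$, (8) holds with $\beta=1$. Let $K$ be a Lipschitz density with compact support. It satisfies (7), and also the omitted condition of [14], with $\alpha=2$.

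For $n_i\le n\le2n_i$ we have $nh_n^m\le2^{i+1}$, so that

$$
\liminf_n\ nh_n^m/\log\log n=0.
$$

If the observations are independent and $f$ is continuous and positive at $x$, then for some constant $C$ and all large $n$,

$$
P\{f_n(x)=0\}\ge(1-Ch_n^m)^n\ge\exp(-2Cnh_n^m).
$$

For large $i$, the sum of these probabilities over $n_i\le n\le 2n_i$ is at least $n_i\exp(-2^{i+2}C)$, which tends to infinity.

## 3. Uniform convergence and the sample mode

Write $k(t)=\int e^{it'u}K(u)\,du$. In this section $k$ is integrable and, as in [14], $K$ is the continuous version of the kernel. The inversion formula then gives, for all $x$ and $y$,

$$
n^{-1}K_n(x-y)=(2\pi)^{-m}\int e^{-it'x}e^{it'y}q_n(t)\,dt,\qquad q_n(t)=n^{-1}k(h_nt). \tag{10}
$$

Let $T_n(t)=\sum_{j=1}^n\{e^{it'X_j}-Ee^{it'X}\}$, and for integrable $q$ put

$$
N_n(q)=\int|q(t)|\,|T_n(t)|\,dt.
$$

By (5) and the Schwarz inequality, $E|T_n(t)T_n(v)|\le n$ for all $t$ and $v$. Writing $N_n(q)^2$ as a double integral, we obtain

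$$
\|N_n(q)\|\le n^{1/2}\|q\|_1. \tag{11}
$$

**THEOREM 2.** *Let the $X_j$ be pairwise independent with a uniformly continuous density $f$, and assume* (2)–(4). *Suppose that $K$ is continuous, $k$ is integrable, and*

$$
\int|k(ct)-k(t)|\,dt=O(|c-1|)\quad\text{as } c\to1, \tag{12}
$$

$$
nh_n^{2m}\to\infty,\qquad\sum_{n=1}^\infty\frac1{(nh_n^m)^2}<\infty,\qquad
\sum_{n=1}^\infty\frac1{nh_n^{2m-1}}\left|\frac1{h_{n+1}}-\frac1{h_n}\right|<\infty. \tag{13}
$$

*Then $\sup_x|f_n(x)-f(x)|\to0$ with probability one.*

**PROOF.** The density $f$ vanishes at infinity. Otherwise, by uniform continuity, it would exceed a positive constant on infinitely many disjoint balls of equal radius. Hence $f\le B$ for some $B\ge1$, and by dominated convergence

$$
\sup_x|Ef_n(x)-f(x)|\le\int K(u)\sup_x|f(x-h_nu)-f(x)|\,du\to0.
$$

Let $D_n(x)=f_n(x)-Ef_n(x)$. By (10), $D_n$ is continuous and $\sup_x|D_n(x)|\le N_n(q_n)$. Apply (6) to $G_n(y)=n^{-1}K_n(x-y)$ and use (10) again. This gives

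$$
D_n(x)\le D_{n+1}(x)+R_n+B/n,\qquad R_n=N_n(q_n-q_{n+1}). \tag{14}
$$

Since $R_n$ does not depend on $x$, we may take either the supremum or the infimum over $x$ on both sides. We apply the lemma once to $Z_n=\sup_xD_n(x)$ and once to $Z_n=\inf_xD_n(x)$, with

$$
s_n^2=\frac1{nh_n^{2m}},\qquad d_n=\frac Bn+|c_n-1|.
$$

In both cases (i) follows from (14), and (iii) from (13). For (ii), note that $s_{n+1}\sim s_n$ and that $\|Z_n\|\le s_n\|k\|_1$ by (11). Finally, (11), the substitution $v=h_{n+1}t$, and (12) give

$$
\|R_n\|\le s_nc_n^m\int\Big|k(c_nv)-\frac n{n+1}k(v)\Big|\,dv=O(s_nd_n).
$$

Thus $\sup_xD_n(x)$ and $\inf_xD_n(x)$ both tend to $0$ a.s. ∎

Under these conditions $f_n$ is a continuous density that vanishes at infinity, so it attains its maximum. Let $\theta_n$ be a point at which it does so.

**THEOREM 3.** *If the hypotheses of Theorem 2 hold and $f$ attains its maximum at exactly one point $\theta$, then $\theta_n\to\theta$ with probability one.*

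**PROOF.** This is the standard argument of Parzen [11] and Nadaraya [10]. Since $f_n(\theta_n)\ge f_n(\theta)$, Theorem 2 gives

$$
0\le f(\theta)-f(\theta_n)\le2\sup_x|f_n(x)-f(x)|\to0\quad\text{a.s.}
$$

Whenever $f(\theta_n)\to f(\theta)>0$, the sequence $\{\theta_n\}$ is bounded, because $f$ vanishes at infinity. By continuity each of its limit points maximizes $f$, and so equals $\theta$. ∎

**REMARKS.** (1) The conditions on $K$, $\{h_n\}$ and $f$ in Theorems 2 and 3 are those of the corresponding theorems of [14]. The use of (10) to bound a supremum is due to Parzen [11] and also appears in [14].

(2) For independent observations, Nadaraya [10] proved uniform strong consistency when $m=1$ and $K$ has bounded variation, under a different summability condition on $\{h_n\}$. Empirical process methods allow smaller bandwidths and give rates of convergence, under entropy conditions on the translates and dilates of $K$; see Einmahl and Mason [5]. Theorem 2 does not contain these results.

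## REFERENCES

[1] Cacoullos, T. (1966). Estimation of a multivariate density. *Ann. Inst. Statist. Math.* **18** 179–190.

[2] Davenport, H., Erdős, P. and LeVeque, W. J. (1963). On Weyl's criterion for uniform distribution. *Michigan Math. J.* **10** 311–314.

[3] Deheuvels, P. (1974). Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. *C. R. Acad. Sci. Paris Sér. A* **278** 1217–1220.

[4] Devroye, L. P. and Wagner, T. J. (1979). The $L_1$ convergence of kernel density estimates. *Ann. Statist.* **7** 1136–1139.

[5] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[6] Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete* **55** 119–122.

[7] Farkas, B. and Wegner, S.-A. (2016). Variations on Barbălat's lemma. *Amer. Math. Monthly* **123** 825–830. arXiv:1411.1611.

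[8] Lyons, R. (1988). Strong laws of large numbers for weakly correlated random variables. *Michigan Math. J.* **35** 353–359.

[9] Mairal, J. (2013). Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650.

[10] Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theor. Probability Appl.* **10** 186–190.

[11] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

[12] Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.) 233–257. Academic Press, New York.

[13] Tao, G. (1997). A simple alternative to the Barbălat lemma. *IEEE Trans. Automat. Control* **42** 698.

[14] Van Ryzin, J. (1969). On strong consistency of density estimates. *Ann. Math. Statist.* **40** 1765–1772.

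[15] Walk, H. (2005). Strong laws of large numbers by elementary Tauberian arguments. *Monatsh. Math.* **144** 329–346.

[16] Wied, D. and Weißbach, R. (2012). Consistency of the kernel density estimator: a survey. *Statist. Papers* **53** 1–21.
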